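\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MC}{M_{\mathbb{C}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}

\title{Conservation laws and integrability of the attention Lagrangian on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the conservation laws, polynomial in the velocity, of the Lagrangian on $\Sph^{d-1}$ whose potential is the log-partition function of attention. The results hold in every dimension $d\geq3$, at every temperature, and for laws of every degree. For finitely many tokens, frozen or interacting, all such laws are generated by the energy and Noether's angular momenta. For an arbitrary token distribution, they are generated by the energy and the Killing tensors tangent to the level sets of the potential. It follows that the system is Liouville integrable by polynomial laws exactly when the distribution is invariant under a group $SO(a)\times SO(d-a)$. In dimension $16$ we give a distribution that has no continuous symmetry and still has a quadratic law besides the energy.
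\end{abstract}

\textbf{AMS MSC Classifications (2020):} 37J30, 70H07, 70H33, 68T07

\tableofcontents

\section{Preliminaries}

The subject of this paper is the kinetic-potential Lagrangian
\begin{align}\label{eq:L}
L(x,\dot x)=\|\dot x\|_2^2+\Phi(x),\qquad \Phi=\log Z,\qquad Z(x)=\int e^{\beta\ip xy}\,d\mu(y),\qquad x\in\Sph^{d-1}.
\end{align}
\citet{gracyk} attaches it to the Transformer flow map of \citet{glpr} and derives its projected Euler-Lagrange equation. We call the token distribution $\mu$ the \textit{context}. Our question is what this equation conserves, and for which contexts it is integrable.

Two classical systems suggest that there could be many conserved quantities. A context of one token gives the spherical pendulum. A centered context with covariance $C$ gives $\Phi=\frac{\beta^2}{2}\ip{Cx}{x}+\mathcal O(\beta^3)$. The leading term is the Neumann system, which is integrable for every $C$ through quadratic laws that need no rotational symmetry \citep{moser}. We will see that this integrability is lost at every $\beta>0$ unless the context is highly symmetric.

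Hamiltonian models of attention in Euclidean space have since been developed by \citet{stein} and by \citet{holm}, whose reduced model also has a log-sum-exp potential. Conservation laws have been classified for the training dynamics of attention weights \citep{tran}, which is a different system. We know of no earlier classification for the motion of the tokens.

The closest mathematical work is in mechanics. The model for our statements, and for the expansion by degree in the velocity, is the theorem of \citet{bruns} on the gravitational three-body problem. The idea of obstructing integrals by continuation around complex singularities is due to \citet{kozlov78,kozlovbook} and \citet{ziglin}. \citet{kt} treat polynomial integrals for sums of exponentials in flat space, and \citet{bk} treat potentials with real singularities on surfaces. \citet{shch} excludes additional meromorphic integrals for the Newton and oscillator two-body problems on $\Sph^2$. None of these covers \eqref{eq:L}, which is smooth, has arbitrarily many degrees of freedom, and depends on an arbitrary measure. Our contributions are as follows.

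We describe all polynomial conservation laws for every context (Theorem 1). The proof has two new steps. The residue at a complex zero of $Z$ acts on leading terms like differentiation with respect to the energy. The refocusing of great circles at the antipode then carries information from this one zero to all the others.

We show that a finite context has only Noether's laws (Theorem 2), and we list all integrable contexts (Theorem 3).

We show, using the octonions, that a general context can have laws other than Noether's (Theorem 4).

Finally, we let all $n$ tokens move and prove an analog of Bruns' theorem (Theorem 5).

\section{The Transformer and its potential}

Throughout, $d\geq3$, $\beta>0$, and $\mathcal P_x^\perp y=y-\ip yx x$. With identity query, key and value matrices, the attention vector field is $\beta^{-1}\mathcal P_x^\perp\nabla\Phi(x)$. The extremals of \eqref{eq:L} solve
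\begin{align}\label{eq:EL}
\mathcal P_x^\perp\big(2\ddot x-\nabla\Phi(x)\big)=0,
\end{align}
so attention acts here as a force. Our results concern this second-order equation in two autonomous settings. Contexts with a prescribed time dependence are not considered.

In the \textit{frozen} setting, the configuration space is $M=\Sph^{d-1}$, and $\mu$ is a fixed Borel probability measure on it. By the Funk-Hecke formula, the kernel $e^{\beta\ip xy}$ multiplies spherical harmonics of degree $\ell$ by a positive multiple of the Bessel value $I_{\ell+d/2-1}(\beta)>0$. Hence $\Phi$ determines $\mu$, and a rotation preserves $\Phi$ if and only if it preserves $\mu$.

In the \textit{interacting} setting, $M=(\Sph^{d-1})^n$ with $n\geq2$. We take $\mu$ to be the empirical measure of the moving tokens and sum \eqref{eq:L} over them:
\begin{align}\label{eq:Ln}
L=\sum_{i=1}^n\|\dot x_i\|_2^2+\Phi,\qquad \Phi=\log Z,\qquad Z=\prod_{i=1}^nZ_i,\qquad Z_i=\frac1n\sum_{j=1}^ne^{\beta\ip{x_i}{x_j}} .
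\end{align}
In both settings, with $v=\dot x$, the motion is Hamiltonian with energy
\begin{align}
H=H_0+\kappa\Phi,\qquad H_0=\tfrac12\ip vv,\qquad \kappa=-\tfrac12 .
\end{align}
The proofs work for any real $\kappa\neq0$.

\section{Geometry background}

We identify $TM$ with $T^*M$ by the metric. For a function $G(x,v)$, let $XG$ be its derivative along the geodesic flow, and let $\partial_vG\in T_xM$ be its gradient in the fiber. A \textit{Killing tensor} is a function $K$, polynomial in $v$, with $XK=0$. Complex coefficients are allowed.

Every Killing tensor on a round sphere is a polynomial in the entries of the angular momentum $x\wedge v$ \citep{takeuchi,thompson}. On a product of spheres, a generic geodesic is dense in a product of great circles. A Killing tensor is therefore Killing in each factor separately, and so it is a polynomial in the $x_i\wedge v_i$. In this way we regard $K$ as a polynomial on the ambient space. Its ambient gradient has the form
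\begin{align}\label{eq:ambient}
\partial_{v_i}K=A_ix_i,\qquad A_i \text{ skew-symmetric and polynomial in } x_1\wedge v_1,\dots,x_n\wedge v_n .
\end{align}
This vector is tangent to the sphere, so it agrees with the fiber gradient.

Extend $\ip\cdot\cdot$ bilinearly to $\C^d$. Replacing each sphere by the quadric $\{x\in\C^d:\ip xx=1\}$ gives a complex manifold $\MC$ with a holomorphic metric. It retracts onto $M$, so it is simply connected. The function $Z$ is holomorphic on $\MC$ and positive on $M$.

Let $N$ be a small connected piece of analytic hypersurface, in $M$ or in $\MC$, with a normal field $\nu$ satisfying $\ip\nu\nu=1$. In the complex case this requires that the normal is not \textit{isotropic}, meaning that its square is nonzero. The normal geodesics $\gamma_u(s)=\exp_u(s\nu(u))$, $u\in N$, define Fermi coordinates $(s,u)$. With conjugate momenta $(\sigma,\eta)$, the Gauss lemma gives
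\begin{align}
H_0=\tfrac12\sigma^2+h_s(u,\eta),
\end{align}
where $h_s$ is a quadratic form in $\eta$.

\textbf{Lemma 1.} \textit{Let $K$ be a Killing tensor with $\partial_\sigma K=0$ at $s=0$. Then $K=K(u,\eta)$ throughout the Fermi chart, and $\{K,h_s\}=0$ on $T^*N$ for every small $s$.}

\textit{Proof.} Write $K=\sum_j\sigma^jK^{(j)}(s,u,\eta)$. We have
\[
0=XK=\sigma\,\partial_sK-(\partial_sh_s)\,\partial_\sigma K+\{K,h_s\},
\]
with the bracket taken in $(u,\eta)$. The coefficient of $\sigma^{j+1}$ gives
\begin{align}
\partial_sK^{(j)}=(j+2)(\partial_sh_s)K^{(j+2)}-\{K^{(j+1)},h_s\},\qquad j\geq0 .
\end{align}
For $j\geq1$, $K^{(j)}$ vanishes at $s=0$, hence everywhere by downward induction on $j$. Then $\partial_sK^{(0)}=0$, and $XK=0$ reduces to $\{K,h_s\}=0$. $\square$

The next lemma is a standard property of the Killing equation. We include a proof in Appendix \ref{app:cont}.

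\textbf{Lemma 2.} \textit{Let $B$ be the universal cover of a connected open subset of $\MC$. Let $R$ be holomorphic on $TB$ and homogeneous of degree $j+1$ in $v$. Let $G$ be a homogeneous polynomial of degree $j$ in $v$ that solves $XG=R$, with coefficients that are holomorphic on a small ball of $B$ or smooth on a small ball of real points. Then $G$ extends to a holomorphic solution on $TB$.}

\section{Lagrangian background}

A \textit{conservation law}, or simply a \textit{law}, is a function $F(x,v)$ that is polynomial in $v$, has smooth coefficients on a nonempty connected open subset of $M$, and has zero derivative along extremals. Integrals that are not polynomial in $v$ are outside our scope. The system is \textit{Liouville integrable} if it has $\dim M$ real laws that Poisson commute and have independent differentials at some point.

Split a law into homogeneous parts, $F=F_k+\dots+F_0$, and set $F_j=0$ for all other $j$. Conservation means $XF=\kappa\,d\Phi(\partial_vF)$, that is,
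\begin{align}\label{eq:chain}
XF_{j-2}=\kappa\,\frac{dZ(\partial_vF_j)}{Z}\qquad\text{for all } j .
\end{align}
In particular $XF_k=XF_{k-1}=0$. By Lemma 2 with $B=\MC$, these two parts are global Killing tensors. By Lemma 2 and downward induction, all of $F$ extends to the universal cover of $\MC\setminus\{Z=0\}$. Since $M$ is simply connected, every law is thus globally defined and analytic on $TM$. Moreover, the continuation of a law around a loop in $\MC\setminus\{Z=0\}$ is again a law, because $dZ/Z$ is single-valued.

Let $\mathcal K_k$ be the vector space of the parts $F_k$ of laws of degree at most $k$. Then $\mathcal K_j\mathcal K_k\subseteq\mathcal K_{j+k}$ and $H_0\in\mathcal K_2$.

We call a hypersurface piece $N\subset\MC$ a \textit{regular zero} of $Z$ if it has a unit normal and, in its Fermi chart, $Z=s^rY$ with $r\geq1$ and $Y$ nowhere zero. For the rest of this section we fix a regular zero $N$.

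\textbf{Lemma 3.} \textit{For each $K\in\mathcal K_k$ there is a unique $\res K\in\mathcal K_{k-2}$ such that}
\begin{align}\label{eq:res}
\partial_\sigma K=\sigma\,\res K\qquad\text{at } s=0 .
\end{align}
\textit{The map $\res$ is linear, satisfies the Leibniz rule, and sends $H_0$ to $1$.}

\textit{Proof.} Let $F$ be a law of degree at most $k$ with $F_k=K$, and let $F'$ be its continuation around a loop. The top two parts are single-valued, so $F'-F$ is a law of degree at most $k-2$. Hence $G=F'_{k-2}-F_{k-2}$ belongs to $\mathcal K_{k-2}$. Since $G$ is itself single-valued, it depends additively on the loop, and therefore only on the free homotopy class of the loop. Take the class that winds once around $N$ in the Fermi chart.

Let $\gamma$ be a complex geodesic starting on $N$ with $\sigma\neq0$. Then $s(\gamma(t))=\sigma t+\mathcal O(t^2)$, so $\gamma$ maps a small circle about $t=0$ to a loop of this class. The Killing tensor $G$ is constant along $\gamma$. Integrating \eqref{eq:chain} with $j=k$ over the circle gives
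\begin{align}
G(\gamma(0),\dot\gamma(0))=\kappa\oint\Big(\frac{r\,\partial_\sigma K}{s}+\frac{dY(\partial_vK)}{Y}\Big)dt=2\pi i\kappa r\,\frac{\partial_\sigma K}{\sigma}\Big|_{t=0}.
\end{align}
Thus $\res K=G/(2\pi i\kappa r)$ satisfies \eqref{eq:res}.

A Killing tensor that vanishes over $N$ vanishes along all geodesics crossing $N$. These fill an open subset of $T\MC$, so it is zero. This proves uniqueness, and the remaining claims follow from uniqueness. $\square$

\textbf{Lemma 4.} \textit{Suppose that, for all $k$, every $K\in\mathcal K_k$ with $\res K=0$ is itself a law. Then every law has the form $\sum_jH^jK_j$, where each $K_j$ is a sum of such tensors.}

\textit{Proof.} We first show by induction on $k$ that every $K\in\mathcal K_k$ equals $\sum_jH_0^jK_j$ with $K_j\in\mathcal K_{k-2j}$ and $\res K_j=0$. By the induction hypothesis, $\res K=\sum_jH_0^jG_j$ has this form. By Lemma 3, $K-\sum_jH_0^{j+1}G_j/(j+1)$ has zero residue, which proves the claim.

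Apply this to the top part of a law $F$. Then $F-\sum_jH^jK_j$ is a law of lower degree, and a second induction finishes the proof. $\square$

\section{Conservation laws for arbitrary contexts}

The context is frozen in this section and the next three. Call a Killing tensor $K$ \textit{tangential} if $d\Phi(\partial_vK)=0$. In degree one this says that $K=\ip{Ax}{v}$, where the rotations $e^{tA}$ preserve $\mu$. These are Noether's angular momenta.

\textbf{Theorem 1.} \textit{Let $\mu$ be any probability measure on $\Sph^{d-1}$. The conservation laws of \eqref{eq:L} are exactly the finite sums}
\begin{align}
F=\sum_jH^jK_j,\qquad K_j\ \text{\textit{a tangential Killing tensor.}}
\end{align}

\textit{Remark.} The proof uses only that $Z$ is positive on $M$, holomorphic on $\MC$, and bounded by $Ce^{C|x|}$, where $|x|$ is the Hermitian norm. It therefore also covers fixed query and key matrices, and sums of potentials over several heads. Some growth bound is necessary, since a centered Gaussian context in $\R^d$ gives exactly the Neumann system.

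We need two facts from function theory, proved in Appendix \ref{app:zeros}. The first is a periodic form of Hadamard's theorem.

\textbf{Lemma 5.} \textit{Let $f\not\equiv0$ and $g$ be entire and $2\pi$-periodic. If $|f|$ and $|e^gf|$ are both at most $\exp(Ce^{|\operatorname{Im}t|})$, then $g\in\operatorname{span}(1,e^{it},e^{-it})$.}

\textbf{Lemma 6.} \textit{If $\Phi$ is not the restriction of an affine function, then $Z$ has a regular zero.}

\textit{Proof of Theorem 1.} The displayed sums are laws by \eqref{eq:chain}. For the converse, suppose first that $\Phi$ is not affine, and fix a regular zero $N$. Let $F$ be a law with top part $K=F_k$ and $\res K=0$. By Lemma 4 it suffices to show that $K$ is tangential. For $k\leq1$ this is immediate from \eqref{eq:chain}, so let $k\geq2$.

By Lemma 1, $K=K(u,\eta)$. Fix the components of $\eta$ in local coordinates $u^a$ on $N$, and put
\begin{align}
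\xi=\sum_a\frac{\partial K}{\partial\eta_a}(u,\eta)\frac{\partial}{\partial u^a},\qquad f(t,u)=Z(\gamma_u(t)),\qquad \gamma_u(t)=u\cos t+\nu(u)\sin t .
\end{align}
For each $u$, the function $f(\cdot,u)$ is entire, $2\pi$-periodic and not identically zero. In the Fermi chart, $dZ(\partial_vK)=(\xi f)(s,u)$. By analyticity it is enough to prove $\xi f=0$. The plan is to show that the zeros of $f(\cdot,u)$ stay fixed as $u$ moves along $\xi$, and then to recover $f$ from its zeros.

\textit{Step 1: integrals over half a great circle.} Fix $u$, and a small $s$ with $f(s,u)f(s+\pi,u)\neq0$. Let $c$ be any path in $\C$ from $s$ to $s+\pi$ that avoids the zeros of $f(\cdot,u)$. We claim that
\begin{align}\label{eq:half}
\int_c\frac{\xi f}{f}(t,u)\,dt=0 .
\end{align}
Let $x=\gamma_u(s)$. Choose a branch of $F_{k-2}$ at $x$, and let $F^c_{k-2}$ be its continuation along $\gamma_u\circ c$ to $-x$. Then
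\[
P(v)=F^c_{k-2}(-x,-v)-F_{k-2}(x,v)
\]
is a homogeneous polynomial of degree $k-2$ on $T_x\MC$.

Let $v_\epsilon$ be the unit vector at $x$ with momenta $(\sigma_\epsilon,\epsilon\eta)$, where $\sigma_\epsilon=(1-2\epsilon^2h_s(u,\eta))^{1/2}$. Consider the geodesics
\[
\Gamma_\epsilon(t)=x\cos(t-s)+v_\epsilon\sin(t-s),\qquad \Gamma_0=\gamma_u .
\]
At $t=s+\pi$ each of them passes through $-x$ with velocity $-v_\epsilon$. For small $\epsilon$, the paths $\Gamma_\epsilon\circ c$ avoid $\{Z=0\}$ and are homotopic there with fixed endpoints. So \eqref{eq:chain} gives
\begin{align}\label{eq:P}
P(v_\epsilon)=\kappa\int_c\frac{dZ(J_\epsilon(t))}{Z(\Gamma_\epsilon(t))}\,dt,\qquad J_\epsilon(t)=\partial_vK(\Gamma_\epsilon(t),\dot\Gamma_\epsilon(t))\in\C^d .
\end{align}
Since $h_s$ is quadratic in $\eta$, Hamilton's equations show that, for $t$ near $s$, the geodesic $\Gamma_\epsilon$ has Fermi coordinates $(t,u)+\mathcal O(\epsilon)$ and tangential momentum $\epsilon\eta+\mathcal O(\epsilon^2)$. Since $K=K(u,\eta)$ is homogeneous of degree $k$ in $\eta$, we obtain
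\begin{align}\label{eq:J}
J_\epsilon(t)=\epsilon^{k-1}\sum_a\frac{\partial K}{\partial\eta_a}(u,\eta)\frac{\partial\gamma_u(t)}{\partial u^a}+\mathcal O(\epsilon^k).
\end{align}
By \eqref{eq:ambient}, the Taylor coefficients of $J_\epsilon(t)$ in $\epsilon$ are entire in $t$. Hence \eqref{eq:J} holds locally uniformly on all of $\C$, and \eqref{eq:P} becomes
\[
P(v_\epsilon)=\kappa\,\epsilon^{k-1}\int_c\frac{\xi f}{f}\,dt+\mathcal O(\epsilon^k).
\]
On the other hand, $\sigma_\epsilon^{2-k}P(v_\epsilon)$ is a polynomial of degree at most $k-2$ in $\epsilon/\sigma_\epsilon$. It vanishes to order $k-1$ at zero, so it vanishes identically. This proves \eqref{eq:half}.

\textit{Step 2: the zeros do not move.} Comparing two paths in \eqref{eq:half} that differ by a loop around one zero, we see that every residue of $\xi f/f$ in $t$ vanishes. Let $u(\tau)$ be an integral curve of $\xi$, with $\tau$ in a small complex disc. Set
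\[
\phi(t,\tau)=f(t,u(\tau)),\qquad q=\partial_\tau\phi/\phi .
\]
The curve $\{\phi=0\}$ contains no line $\tau=\text{const}$. Near each of its points outside a discrete set, $\phi$ is therefore $(t-t_*(\tau))^m$ times a nonvanishing function, with $t_*$ holomorphic. The residue of $q$ there is $-m\,t_*'(\tau)$. So $t_*$ is constant and $q$ is holomorphic there. Isolated singularities are removable in two variables, so $q$ is holomorphic everywhere.

\textit{Step 3: recovering $f$.} We now have
\[
\phi(t,\tau)=\phi(t,0)\exp\int_0^\tau q(t,\tau')\,d\tau' .
\]
Since $|Z(x)|\leq e^{\beta|x|}$, Lemma 5 applies for each $\tau$. Differentiating at $\tau=0$ gives $q(t,0)=a_0+a_1e^{it}+a_{-1}e^{-it}$. Equation \eqref{eq:half} then reads
\[
\pi a_0+2ia_1e^{is}-2ia_{-1}e^{-is}=0
\]
for an open set of $s$. All three coefficients vanish. Since $u(0)$ was arbitrary, $\xi f=0$.

\textit{Step 4: affine potentials.} This case is classical. If $\Phi$ is constant, every law is a Killing tensor. Otherwise write $x=e\cos\theta+u\sin\theta$, where $e$ is the axis of $\Phi$ and $u\in\Sph^{d-2}\subset e^\perp$. Up to a constant,
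\[
H=\tfrac12\sigma^2+\frac{\|\eta\|_2^2}{2\sin^2\theta}+b\cos\theta,\qquad b\neq0 .
\]
For $\eta\neq0$, away from the conical motions, $(\theta,\sigma)$ runs around a closed curve symmetric in $\sigma$, while $(u,\eta)$ follows a great circle. The angle traveled by $u$ in one period is that of the spherical pendulum. It is analytic in $(H,\|\eta\|_2)$ and nonconstant, with limits $\pi$ for small oscillations and $2\pi$ at high energy \citep{cb}. So for a dense set of initial data the orbit is dense in the product of the two circles.

It follows that a law $F$ is even in $\sigma$ and invariant under the geodesic flow in $(u,\eta)$. On the equator, substitute $\sigma^2=2H-\|\eta\|_2^2$. This gives $F=\sum_jH^jK_j$ there, with $K_j$ Killing on $\Sph^{d-2}$. Each $K_j$ is a polynomial in $u\wedge\eta$, the angular momentum in $e^\perp$, so it is tangential. The law $F-\sum_jH^jK_j$ vanishes on all orbits crossing the equator, and hence identically. $\square$

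\section{Results for finite contexts}

\textbf{Theorem 2.} \textit{Let $\mu=\sum_{j=1}^nw_j\delta_{y_j}$, with distinct tokens $y_j$ and weights $w_j>0$. Let $W$ be the span of the tokens, and let $x^\perp,v^\perp$ denote components orthogonal to $W$. The conservation laws of \eqref{eq:L} are exactly the polynomials in $H$ and the entries of $x^\perp\wedge v^\perp$. In particular, if $\dim W\geq d-1$, every law is a polynomial in the energy.}

\textit{Proof.} The entries of $x^\perp\wedge v^\perp$ are tangential. By Theorem 1, we must show that every homogeneous tangential $K$ is a polynomial in them.

Take a real unit-speed geodesic $\gamma(t)=x\cos t+v\sin t$ for which the numbers $a_j=\frac\beta2\ip{y_j}{x-iv}$ are distinct. Such geodesics are dense. With $z=e^{it}$ we have $\beta\ip{y_j}{\gamma(t)}=a_jz+\bar a_j/z$. The identity $dZ(\partial_vK)=0$ along $\gamma$ becomes
\begin{align}
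\sum_jr_j(z)e^{a_jz}=0,\qquad r_j(z)=w_je^{\bar a_j/z}\ip{y_j}{\partial_vK(\gamma,\dot\gamma)} .
\end{align}
Each $r_j$ is meromorphic at infinity. If some $r_j$ were nonzero, one of their exponentials would dominate the others on a generic ray, which is impossible. Thus $\ip{y_j}{\partial_vK}=0$ on $T\Sph^{d-1}$ for all $j$.

Any $(x,v)\in\R^{2d}$ with $x\neq0$ has the same $x\wedge v$ as a tangent vector at $x/\|x\|_2$. By \eqref{eq:ambient}, the identity $\ip{y_j}{\partial_vK}=0$ therefore holds on $\R^{2d}$. So $K$ is unchanged when an element of $W$ is added to $v$. Since $K(x,v)=K(v,-x)$, the same is true for $x$. Hence $K(x,v)=K(x^\perp,v^\perp)$. $\square$

\section{Integrable contexts}

\textbf{Theorem 3.} \textit{The Lagrangian \eqref{eq:L} is Liouville integrable if and only if $\mu$ is invariant under $SO(E)\times SO(E^\perp)$ for some subspace $0\neq E\subsetneq\R^d$.}

\textit{Remark.} The criterion does not involve $\beta$. A finite context is integrable exactly when all its tokens lie on one line through the origin. On $\Sph^2$, a law independent of the energy exists exactly when $\mu$ has an axis of rotational symmetry.

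\textit{Proof.} Suppose $\mu$ is invariant. In orthonormal coordinates on $E$, let
\[
C_j=\sum_{1\leq a<b\leq j}(x^av^b-x^bv^a)^2,\qquad 2\leq j\leq\dim E,
\]
and define $C_j'$ in the same way on $E^\perp$. Together with $H$ these are $d-1$ laws. They commute, because $C_j$ is invariant under rotations of the first $j$ coordinates. They are independent, because in polyspherical coordinates each successive one involves a new momentum.

For the converse, we show that a level set of $\Phi$ has parallel second fundamental form. If $\Phi$ is constant, then $\mu$ is uniform and we are done. Otherwise let $N$ be a small piece of a regular level set of $\Phi$ in the real sphere, and use its Fermi chart.

By Theorem 1, the $d-1$ commuting laws can be written $F^{(a)}=\sum_jH^jK_{aj}$, with $K_{aj}$ real and tangential. By Lemma 1, the $K_{aj}$ are functions on $T^*N$ that commute with every $h_s$. Being tangential, they also commute with every $\Phi(s,\cdot)$.

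By analyticity, we can choose a point over the chart at which the $dF^{(a)}$ are independent and $\sigma\neq0$. Let $e$ be its energy. Near this point, $(s,u,\eta)$ are coordinates on $\{H=e\}$, and $F^{(a)}$ restricts to $f_a(u,\eta)=\sum_je^jK_{aj}$. The $df_a$ thus have rank at least $d-2=\dim N$. They commute, since
\[
0=\{F^{(a)},F^{(b)}\}=\sum_{i,j}H^{i+j}\{K_{ai},K_{bj}\}.
\]
So on an open subset of $T^*N$, the Hamiltonian vector fields of the $f_a$ span Lagrangian subspaces. Any function commuting with all $f_a$ has its Hamiltonian vector field in these subspaces, and any two such functions commute with each other. Therefore
\begin{align}
\{\Phi(s,\cdot),h_0\}=0,\qquad\{h_s,h_0\}=0
\end{align}
on that open set, and by analyticity on all of $T^*N$.

The first identity says that $\Phi$ depends on $s$ alone. Differentiating the second at $s=0$ shows that the second fundamental form $\mathrm{II}$ of $N$ is a Killing tensor of $N$, that is, $(\nabla_w\mathrm{II})(w,w)=0$ for all $w$. By the Codazzi equation $\nabla\mathrm{II}$ is totally symmetric, so $\nabla\mathrm{II}=0$.

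A connected hypersurface of a round sphere with $\nabla\mathrm{II}=0$ is an open part of a great or small sphere, or of a standard product of two spheres \citep{lawson}. In other words, $N$ is open in a codimension-one orbit of some $SO(E)\times SO(E^\perp)$. Its parallel hypersurfaces also lie in orbits. The Lie algebra of this group thus annihilates $\Phi$ on an open set, and hence everywhere. So $\Phi$ is invariant, and so is $\mu$. $\square$

\section{A conservation law without symmetry}

Theorem 2 suggests that tangential tensors might always be polynomials in Noether's momenta. This is false, so the Killing tensors in Theorem 1 are needed. The example rests on the known fact that the octonionic Hopf fibers are not the orbits of a group of isometries.

\textbf{Theorem 4.} \textit{There is a context on $\Sph^{15}$, preserved by no nontrivial one-parameter group of rotations, which for every $\beta>0$ has a quadratic conservation law that is not a function of $H$.}

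\textit{Proof.} Write $\R^{16}=\mathbb O^2$. Up to a scaling of the base, the Hopf map $(a,b)\mapsto(2b\bar a,|a|^2-|b|^2)$ is a Riemannian submersion $\Sph^{15}\to\Sph^8$. Its fibers are the great spheres cut out by the subspaces $\ell_m=\{(a,ma):a\in\mathbb O\}$, $m\in\mathbb O$, and by $0\oplus\mathbb O$ \citep{gwz}. Let $\mu$ be the average of the uniform measures on the nine fibers with $m\in\{0,1,e_1,\dots,e_7\}$, where the $e_i$ are the imaginary units.

The contribution of $\ell_m$ to $Z(a,b)$ depends only on the squared length of the projection of $(a,b)$ onto $\ell_m$, which is
\[
\frac{|a+\bar mb|^2}{1+|m|^2}=\frac{|a|^2+|m|^2|b|^2+2\ip{m}{b\bar a}}{1+|m|^2}.
\]
Hence $Z$ is constant on every fiber.

Let $K(x,v)$ be the squared length of the component of $v$ tangent to the fiber through $x$. In a Riemannian submersion with totally geodesic fibers, this quantity is constant along geodesics. Indeed, O'Neill's tensor $T$ vanishes and his tensor $A$ is alternating on horizontal vectors \citep{oneill}. Since $\partial_vK$ is tangent to the fiber, $K$ is tangential and so is a law. It distinguishes vertical from horizontal unit vectors at a point, so it is not a function of $H$.

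Now let $S$ be skew-symmetric, with $e^{tS}$ preserving $\mu$. The nine fibers are the components of the support, so $S$ preserves the nine subspaces. From $\ell_0$ we get $S=\operatorname{diag}(S_1,S_2)$. From the others we get $S_2(ma)=m(S_1a)$ for all $m,a\in\mathbb O$, by linearity in $m$. Taking $m=1$ gives $S_1=S_2$. Taking $a=1$ gives $S_1m=mc$ with $c=S_1(1)$. Then $(ma)c=m(ac)$ for all $m,a$, which forces $c\in\R$. As $S$ is skew-symmetric, $S=0$. $\square$

\section{Conservation laws for interacting tokens}

\textbf{Theorem 5.} \textit{Let $n\geq2$. The conservation laws of \eqref{eq:Ln} are exactly the polynomials in $H$ and the entries of the total angular momentum $\Omega=\sum_ix_i\wedge v_i$. The system is not Liouville integrable.}

\textit{Proof.} Both $H$ and $\Omega$ are conserved. For the converse we apply Lemma 4 at a zero of $Z_1$. Geodesics of the product do not refocus, so we use the periodicity of the exponential in place of Step 1 above.

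Put $g_j=\ip{x_1}{x_j}$ for $2\leq j\leq n$, so that $nZ_1=e^\beta+\sum_je^{\beta g_j}$. Take a point of $\MC$ with
\[
x_2=\dots=x_n=y,\qquad \ip{x_1}{y}=g_*=1+\frac{i\pi-\log(n-1)}{\beta}.
\]
There $Z_1=0$, and the gradient of $Z_1$ is a nonzero multiple of $\big((n-1)\mathcal P_{x_1}^\perp y,\mathcal P_y^\perp x_1,\dots,\mathcal P_y^\perp x_1\big)$. This vector has square $n(n-1)(1-g_*^2)\neq0$. Near a generic nearby point of $\{Z_1=0\}$, the function $Z$ is a power of $Z_1$ times a nonvanishing function. This gives a regular zero $N$ on which all $g_j^2\neq1$.

Let $K\in\mathcal K_k$ have $\res K=0$. Using \eqref{eq:ambient}, define the polynomials
\[
c_j(x,v)=dg_j(\partial_vK)=\ip{(A_1-A_j)x_1}{x_j}.
\]
They do not depend on the component of $v_i$ along $x_i$, so we may let $v$ range over $(\C^d)^n$. We claim that all $c_j$ vanish over $\MC$.

If $n=2$, the function $\arccos(g_2)/\sqrt2$ has unit gradient and is constant on $N$. It therefore equals $\pm s$ up to a constant, and Lemma 1 gives $c_2=0$.

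If $n\geq3$, fix $v$. Equation \eqref{eq:res} says that
\begin{align}\label{eq:rel}
\sum_{j=2}^nc_j\,e^{\beta g_j}=0\qquad\text{on } N .
\end{align}
At $x\in N$, choose isotropic vectors $\zeta_j\perp x_j$ with $\ip{\zeta_j}{x_1}\neq0$. This is possible because isotropic vectors span $x_j^\perp$ and $g_j^2\neq1$. The points $(x_1,x_2+\lambda_2\zeta_2,\dots,x_n+\lambda_n\zeta_n)$ form an affine space inside $\MC$. On it, $g=(g_2,\dots,g_n)$ are affine coordinates and the $c_j$ are polynomials in $g$.

Relation \eqref{eq:rel} holds on an open subset of the smooth hypersurface $\Sigma=\{g:\sum_je^{\beta g_j}=-e^\beta\}$. This hypersurface is connected. Indeed, it covers the connected set
\[
\Pi=\Big\{w\in(\C\setminus\{0\})^{n-1}:\sum_jw_j=-e^\beta\Big\},
\]
and since $n\geq3$, for each $j$ there is a loop in $\Pi$ on which only $w_j$ winds, once, around zero. Thus \eqref{eq:rel} holds on all of $\Sigma$.

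For $w\in\Pi$, the polynomial $\sum_jw_jc_j(g)$ now vanishes on a translate of the lattice $(2\pi i/\beta)\mathbb Z^{n-1}$, so it is zero. Since $\Pi$ spans $\C^{n-1}$, each $c_j$ vanishes on the affine space. These spaces are transverse to $N$ and can be chosen holomorphically in $x$, so they cover an open subset of $\MC$. The claim follows.

Rescaling $(x_i,v_i)\mapsto(\lambda_ix_i,v_i/\lambda_i)$ leaves the matrices $A_i$ unchanged, so $c_j=0$ on all of $\R^{2nd}$. Thus $K$ commutes with each $\ip{x_1}{x_j}$ in the flat Poisson bracket. As a polynomial in the $x_i\wedge v_i$, it also commutes with $\ip{x_i}{x_i}$, $\ip{x_i}{v_i}$ and $\ip{v_i}{v_i}$.

These functions generate, under brackets, all inner products among $x_1,v_1,\dots,x_n,v_n$. Indeed, the bracket with $\frac12\ip{v_i}{v_i}$ replaces $x_i$ by $v_i$, and $\{\ip{x_1}{x_i},\ip{v_1}{x_j}\}=\ip{x_i}{x_j}$ for $i,j\neq1$. The inner products generate the diagonal action of $Sp(2n,\R)$ on the $d$ vectors $(x_1^a,\dots,x_n^a,v_1^a,\dots,v_n^a)\in\R^{2n}$. So $K$ is invariant under this action.

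By the first fundamental theorem for the symplectic group, every invariant polynomial is a polynomial in the pairwise symplectic products of these vectors \citep{weyl}. Those products are the entries of $\Omega$. Hence $K$ is a polynomial in $\Omega$, and in particular a law. Lemma 4 gives the first assertion.

For the second, consider the rotation-invariant functions $\frac12\|v_1\|_2^2$, $\frac12\|v_2\|_2^2$, $\ip{x_1}{x_2}$, $\ip{v_1}{x_2}$ on $TM$. The first two commute. Up to sign, their brackets with the last two form the matrix
\[
\begin{pmatrix}\ip{v_1}{x_2}&-\|v_1\|_2^2\ip{x_1}{x_2}\\ \ip{x_1}{v_2}&\ip{v_1}{v_2}\end{pmatrix},
\]
which is invertible at a generic point. There the four Hamiltonian vector fields span a symplectic space on which $d\Omega=0$. On a subspace of dimension at least three we also have $dH=0$, so the differential of every law vanishes on it. The symplectic form is nonzero on any such subspace. But at a generic point the common kernel of the differentials of a Liouville family is Lagrangian. No such family exists. $\square$

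\appendix

\section{Analytic continuation}\label{app:cont}

\textit{Proof of Lemma 2.} We recover $G$ by interpolation along finitely many geodesics, a device used for Killing tensors by \citet{km}.

Each point of $B$ has a connected neighborhood $B'$ with the following property. Any $x,p\in B'$ are joined by a short geodesic $\gamma_{x,p}:[0,1]\to B$ depending holomorphically on $(x,p)$, and the map $p\mapsto\dot\gamma_{x,p}(0)$ is open. Suppose $G$ is given near a point of $B'$. For $x,p$ in a small enough real or complex ball $U$ about that point,
\begin{align}\label{eq:interp}
G(x,\dot\gamma_{x,p}(0))=G(p,\dot\gamma_{x,p}(1))-\int_0^1R(\gamma_{x,p},\dot\gamma_{x,p})\,dt .
\end{align}
For fixed $p\in U$, the right side is holomorphic in $x\in B'$, because $G(p,\cdot)$ is a polynomial.

Fix $x_*\in B'$. By the identity theorem, no nonzero form of degree $j$ vanishes at $\dot\gamma_{x_*,p}(0)$ for all $p\in U$. So there are finitely many $p\in U$ whose evaluations form a basis of the dual of the space of such forms. Applying Cramer's rule to \eqref{eq:interp} for these $p$ extends $G$ meromorphically to $B'$, and holomorphically near $x_*$.

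The meromorphic extension is unique and $x_*$ was arbitrary, so $G$ extends holomorphically to $B'$. The equation $XG=R$ persists by the identity theorem. Covering a path by such neighborhoods continues $G$ along it, and the monodromy theorem completes the proof. $\square$

\section{Complex zeros of the partition function}\label{app:zeros}

\textit{Proof of Lemma 5.} By Jensen's formula, the mean of $\log|f|$ over a period of the line $\operatorname{Im}t=y$ is convex in $y$. It is therefore at least $-C'(1+|y|)$. Together with the upper bound, this shows that the mean of $\big|\log|f|\big|$ is $\mathcal O(e^{|y|})$. The same holds for $e^gf$, so the mean of $|\operatorname{Re}g|$ is $\mathcal O(e^{|y|})$.

Write $g=\sum_\ell a_\ell e^{i\ell t}$. The $\ell$th Fourier coefficient of $2\operatorname{Re}g$ on the line is $a_\ell e^{-\ell y}+\bar a_{-\ell}e^{\ell y}$. Letting $y\to\pm\infty$ gives $a_\ell=0$ for $|\ell|\geq2$. $\square$

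\textit{Proof of Lemma 6.} Suppose $Z$ has no zero on $\MC$. Then $\Phi$ extends holomorphically to $\MC$. By Lemma 5 with $f=1$, it has the form $a+b\cos t+c\sin t$ on every real great circle. Its even part is then constant. The degree-one homogeneous extension of its odd part is linear on every plane, hence linear. So $\Phi$ is affine, contrary to the hypothesis.

Let $x_0$ be a zero of least Hermitian norm. It is not real, so $|x_0|^2=1+2|\operatorname{Im}x_0|^2>1$. The function $w=\ip{\bar x_0}{x-x_0}$ on $\MC$ has gradient $\bar x_0-|x_0|^2x_0$ at $x_0$. The square of this vector is $1-|x_0|^4\neq0$. It suffices to find smooth points of $\{Z=0\}$ tending to $x_0$ whose conormals tend to $dw$. Their normals are eventually not isotropic, and near a smooth point of its zero set $Z$ has the form $s^rY$.

Complete $w$ to coordinates $(z,w)\in\C^{d-2}\times\C$ centered at $x_0$. On the zero set we have $0\leq|x|^2-|x_0|^2=2\operatorname{Re}w+|x-x_0|^2$, and so
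\begin{align}\label{eq:support}
\operatorname{Re}w\geq-C(|z|^2+|w|^2).
\end{align}
In particular $Z(0,w)\not\equiv0$. The zero set is therefore locally that of a reduced Weierstrass polynomial $w^m+b_1(z)w^{m-1}+\dots+b_m(z)$.

On a line $z=\lambda e$, each nonzero root has a Puiseux expansion $\lambda=\rho^q$, $w=c\rho^p+\cdots$, with $c\neq0$ and $p\geq1$. Let $\rho\to0$ along a ray on which $c\rho^p<0$. Then \eqref{eq:support} forces $p\geq2q$. Thus $b_j$ vanishes to order at least $2j$ on every line, so $b_j=\mathcal O(|z|^{2j})$. All roots are therefore $\mathcal O(|z|^2)$, uniformly in the direction of $z$.

Choose $e$ at which the lowest homogeneous part of the discriminant is nonzero. For some $\epsilon>0$ and all small $\lambda>0$, the discriminant has no zero on the ball $|z-\lambda e|<\epsilon\lambda$. Over this ball the zero set consists of disjoint holomorphic graphs $w=\psi(z)$ with $\psi=\mathcal O(\lambda^2)$. Cauchy's estimate gives $d\psi(\lambda e)=\mathcal O(\lambda)$. The conormals $dw-d\psi$ thus tend to $dw$ as $\lambda\to0$. $\square$

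\end{document}
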